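# The Error Floor of Continual Learning on Non-IID Data with Within-Task Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each regression task has its own parameter, scattered around a common center. Continual least squares is known to find the center on non-i.i.d. data, provided all features of a task are fixed before its parameter is drawn. We ask how closely the center can be learned when features also react to the task in progress. In every dimension $d\ge2$, some error survives infinitely many tasks, and we give this minimax error floor in closed form. The formula is correct up to universal constants for all $d\ge 2$. As $d\to\infty$, it is correct within a factor of two everywhere and exact at both ends of the parameter range. The upper bounds use learners that carry one vector between tasks. We also compute the exact worst-case error of continual least squares, and characterize the excitation schedules under which convergence remains possible.

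## 1 Introduction

A continual learner often collects its own data: a robot entering a new environment chooses each action from the responses it has just seen. Zhu, Liu, Liu and Zhang (2025) developed an almost sure convergence theory for continual regression on dependent data. In their Case 2, task $t$ has parameter $w_t^*=w^*+\Delta_t$, where $\Delta_t$ is a martingale difference. Features may depend arbitrarily on earlier tasks, but the whole feature matrix of task $t$ is fixed before $\Delta_t$ is drawn.

An example shows why this timing matters. Let each task have parameter $(1,a)$ with a random sign $a$, and two noiseless samples with features $x_1=(0,1)$ and $x_2=(1,-y_1)$. Then $y_1=a$ and $y_2=0$. The same data arise if every task has parameter $(0,0)$ and $y_1$ is pure noise. Every task is well conditioned, yet no learner can distinguish the center $(1,0)$ from $(0,0)$. This raises our question:

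> *If features may react to the current task, how close to $w^*$ can a continual learner get?*

**Related Works.** Most theory of continual regression uses fixed or independent designs (Evron et al., 2022; Zhao et al., 2024; Karpel et al., 2026). Peng et al. (2026) treat dependent tasks with a shared predictor.

The closest work is in econometrics. Pesaran and Smith (1995) showed that pooling heterogeneous dynamic regressions is inconsistent. Chamberlain (2022) showed that feedback can make a mean coefficient unidentifiable, so the qualitative lesson of the example above is his. Lee (2026) characterized the identified set for a given data distribution by an infinite-dimensional linear program and derived closed-form outer bounds. Bonhomme (2025) surveys this area.

For one adaptive trajectory, Lai and Wei (1982) showed that feedback can inflate the squared error of least squares by a logarithm. Khamaru et al. (2021) proved a minimax bound of order $d\sigma^2\log n$ for a normalized error; see also Lin et al. (2023) and Lattimore (2023).

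**Limitations of Existing Work.** Firstly, the convergence theory for drifting tasks excludes feedback inside a task. Secondly, the identification results are qualitative or specific to a distribution. To our knowledge, they give no worst-case error in terms of dimension, drift, noise and conditioning. Thirdly, single-trajectory lower bounds do not say which part of the error persists after averaging over infinitely many tasks.

**Contributions.** Let $\tau^2$ bound the drift variance and $\sigma^2$ the noise variance, and let each task's Gram matrix have eigenvalues in $[\lambda,\Lambda]$. Define $\mathcal E>0$ by

$$
\mathcal E^2=\frac{d\sigma^2}{4}\Big(\frac1\lambda-\frac1\Lambda\Big)\log\frac{d\sigma^2+\Lambda\tau^2}{d\sigma^2+\lambda\tau^2}.\tag{1}
$$

- We prove that the minimax error floor $\mathcal E^*$ satisfies $\mathcal E/30\le\mathcal E^*\le2\mathcal E$ for all $d\ge2$, and $\mathcal E^*\ge\sqrt{1-8/(3d)}\,\mathcal E$ for $d\ge3$. The factor $2$ improves to $1+o(1)$ when the logarithm in (1) tends to $0$ or to $\infty$.
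- We show that the algorithm of Zhu et al. has worst-case limiting error exactly $\tau(\Lambda-\lambda)/(2\sqrt{\lambda\Lambda})$. It is asymptotically minimax as $\tau\to0$, but far from minimax on ill-conditioned tasks.
- For task-dependent bounds $\lambda_t,\Lambda_t$, we give a necessary and sufficient condition for a convergent learner to exist.

Section 2 sets up the problem and the algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for the coordinate vectors, and $A\le B$ for the semidefinite order. A scalar added to a matrix stands for that multiple of $I$. Fix $d\ge2$, $\sigma,\tau>0$ and $0<\lambda<\Lambda$, and put

$$
\kappa=\frac\Lambda\lambda,\qquad c=\frac{d\sigma^2}{\tau^2},\qquad \chi=\frac{\Lambda-\lambda}{c+\lambda}.
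$$

The logarithm in (1) equals $\log(1+\chi)$.

**General Model Description.** Task $t\ge1$ has a deterministic finite number $n_t$ of samples

$$
y_{t,i}=x_{t,i}^\top w_t^*+z_{t,i},\qquad w_t^*=w^*+\Delta_t,
$$

where $w^*\in\mathbb R^d$ is unknown. Information grows along $\sigma$-algebras $\mathcal G_{t-1}\subset\mathcal F_{t,0}\subset\dots\subset\mathcal F_{t,n_t}\subset\mathcal G_t$. A stream is *admissible* if the following three assumptions hold almost surely.

**Assumption 1.** $\Delta_t$ is $\mathcal F_{t,0}$-measurable, $\mathbb E[\Delta_t\mid\mathcal G_{t-1}]=0$, and $\mathbb E[\|\Delta_t\|^2\mid\mathcal G_{t-1}]\le\tau^2$.

**Assumption 2.** $x_{t,i}$ is $\mathcal F_{t,i-1}$-measurable and $z_{t,i}$ is $\mathcal F_{t,i}$-measurable. Moreover, $\mathbb E[z_{t,i}\mid\mathcal F_{t,i-1}]=0$ and $\mathbb E[z_{t,i}^2\mid\mathcal F_{t,i-1}]\le\sigma^2$.

**Assumption 3.** The Gram matrix $H_t=\sum_i x_{t,i}x_{t,i}^\top$ satisfies $\lambda I\le H_t\le\Lambda I$.

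**Remark 1.** Assumption 2 is the usual sequential exogeneity condition. A feature may depend on earlier outputs and on the hidden state of the task. We speak of *output feedback* when each feature is a deterministic function of the earlier outputs of its task.

**Performance Metric.** A learner computes $w_m$ from the data of the first $m$ tasks. It may randomize, store everything, and know $\sigma,\tau,\lambda,\Lambda$.

**Definition 1 (Error floor).** The *worst-case limiting error* of a learner is the least $B$ such that $\limsup_m\|w_m-w^*\|\le B$ almost surely on every admissible stream. The *error floor* $\mathcal E^*$ is its infimum over all learners.

If two admissible streams have the same data law and centers at distance $2b$, the triangle inequality gives $\mathcal E^*\ge b$. All our lower bounds on $\mathcal E^*$ take this form.

### 2.1 Continual Learning Algorithms

Both algorithms start from a deterministic $w_0$, compute an estimate $u_t$ from task $t$, and set

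$$
w_t=w_{t-1}+(u_t-w_{t-1})/t .\tag{2}
$$

**Algorithm A (small $\chi$).** With $\alpha=\frac{\lambda}{c+\lambda}$, $\beta=\frac{\Lambda}{c+\Lambda}$ and $\gamma=\frac2{\alpha+\beta}$, set

$$
u_t=w_{t-1}+\gamma(c+H_t)^{-1}\sum_i x_{t,i}(y_{t,i}-x_{t,i}^\top w_{t-1}).
$$

**Algorithm B (large $\chi$).** Choose $\varepsilon>0$, and put $c'=\varepsilon(c+\lambda)$ and $\mu=\sqrt{c'}\,\lambda/(c+\lambda)$. In each task, start from $M_0=\sqrt{c'}\,I$ and compute

$$
k_i=\frac{M_{i-1}^{-\top}x_{t,i}}{1+\sqrt{1+\|M_{i-1}^{-\top}x_{t,i}\|^2}},\qquad M_i=M_{i-1}+k_ix_{t,i}^\top .
$$

Then set

$$
u_t=w_{t-1}+(M_{n_t}-\mu)^{-1}\sum_i k_i(y_{t,i}-x_{t,i}^\top w_{t-1}).
$$

**Remark 2.** Algorithm A uses the weighting of Swamy (1970), in the biased-regularization form studied by Denevi et al. (2019). The recursion for $M_i$ is a rank-one square-root update of the kind introduced by Potter and Stern (1963). Deshpande et al. (2018) used predictable weights to reduce the bias caused by adaptivity. The shift $\mu$ is what makes our bound uniform in $\tau$.

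## 3 Main Results

### 3.1 The Error Floor

**Theorem 1.** *Algorithm A has worst-case limiting error at most $\mathcal E\sqrt{\chi/\log(1+\chi)}$. Algorithm B has worst-case limiting error at most*

$$
\mathcal E\,\big(\sqrt{1+\varepsilon}+\sqrt\varepsilon\big)\sqrt{\Big(1+\frac1\chi\Big)\Big(1+\frac{\log(1+1/\varepsilon)+4\varepsilon}{\log(1+\chi)}\Big)}.
$$

*Consequently $\mathcal E^*\le2\mathcal E$. Moreover, $\mathcal E^*\le(1+o(1))\mathcal E$ as $\chi\to0$ or $\chi\to\infty$, uniformly in the other parameters.*

**Theorem 2.** *Let $d\ge3$ and $0<b^2<(1-\frac8{3d})\mathcal E^2$. There are two admissible streams with the same data law, i.i.d. tasks, i.i.d. $\mathcal N(0,\sigma^2)$ noise, and $w_t^*\sim\mathcal N(\pm b\,\mathbf e_1,\frac{\tau^2}dI)$. Hence $\mathcal E^*\ge\sqrt{1-8/(3d)}\,\mathcal E$.*

**Remark 3.** Thus $\mathcal E^*/\mathcal E\to1$ whenever $d\to\infty$ and $\min(\chi,1/\chi)\to0$. The features in Theorem 2 use the hidden state of the task. The next theorem shows that output feedback alone produces the same floor up to a constant. It also covers $d=2$.

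**Theorem 3.** *For every $d\ge2$ there are two admissible streams with the same data law, i.i.d. tasks, and output feedback, whose centers are $0$ and $b\,\mathbf e_1$ with $b\ge\mathcal E/15$. The first stream has no drift. Hence $\mathcal E^*\ge\mathcal E/30$.*

**Remark 4.** The floor vanishes for $d=1$. Choose predictable weights $\omega_i\in[0,1]$ with $\sum_i\omega_ix_{t,i}^2=\lambda$. Then $\lambda^{-1}\sum_i\omega_ix_{t,i}y_{t,i}$ is unbiased for $w_t^*$ (Borisov and Konev, 1977), and averaging over tasks converges.

### 3.2 Consequences for Global Convergence

For bounded tasks, Algorithm 2 of Zhu et al. has unit weights and is *pooled least squares*:

$$
w_m=\Big(I+\sum_{t\le m}H_t\Big)^{-1}\Big(w_0+\sum_{t\le m}\sum_i x_{t,i}y_{t,i}\Big).
$$

Without within-task feedback, their Theorem 3 gives it squared error $O(\log m/m)$ under Assumption 3 and their moment conditions.

**Theorem 4.** *The worst-case limiting error of pooled least squares is exactly*

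$$
\mathcal E_0=\tau\,\frac{\kappa-1}{2\sqrt\kappa}.
$$

*If $2\tau\sqrt\Lambda\le\sigma$, then $\mathcal E^*\ge\big(1-\frac{4\tau\sqrt\Lambda}{3\sigma}\big)\mathcal E_0$ for every $d\ge2$, already under output feedback.*

**Remark 5.** Pooling is therefore asymptotically minimax as $\tau\to0$. As $\Lambda\to\infty$, however, its error grows like $\sqrt\Lambda$, while the floor grows like $\sqrt{\log\Lambda}$. Training loss gives no warning of this failure. In the drifting stream of Section 1, the average loss per task of the pooled estimate tends to $1$, while that of $w^*$ tends to $2$.

**Theorem 5.** *Replace Assumption 3 by $\lambda_tI\le H_t\le\Lambda_tI$, for given sequences with $\lambda_t<\Lambda_t$ and $\inf_t\lambda_t>0$. A learner with $w_m\to w^*$ almost surely on every such stream exists if and only if*

$$
\liminf_{t\to\infty}\Big(\frac1{\lambda_t}-\frac1{\Lambda_t}\Big)\log\frac{\Lambda_t}{\lambda_t}=0 .
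$$

**Remark 6.** The excitation condition of Zhu et al. concerns the accumulated Gram matrix. Under feedback, accumulation does not help. There must be individual tasks that are nearly isotropic or that satisfy a Lai–Wei type condition on their own.

**Numerical Illustration.** Take $d=100$, $\sigma=\tau=1$, $\lambda=100$ and $\Lambda=10^6$. Theorem 2 and Theorem 1 with $\varepsilon=1/48$ give $1.43\le\mathcal E^*\le2.05$, whereas $\mathcal E_0\approx50$. The floor here exceeds the root-mean-square distance between a task parameter and the center.

## 4 Concluding Remarks

Within-task feedback replaces global convergence by an error floor described by (1). The constant is exact for vanishing drift in every dimension, and at both ends of the range of $\chi$ in high dimension. We have not determined it for intermediate $\chi$, and we do not claim that (1) is exact there. Nonlinear regression models also remain open.

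## References

- S. Bonhomme (2025). Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576.
- V. Borisov, V. Konev (1977). Sequential estimation of parameters of discrete processes. *Autom. Remote Control* 38.
- G. Chamberlain (2022). Feedback in panel data models. *J. Econometrics* 226.
- J. Chen, H. Rubin (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* 4.
- G. Denevi et al. (2019). Learning-to-learn stochastic gradient descent with biased regularization. *ICML*.
- Y. Deshpande et al. (2018). Accurate inference for adaptive linear models. arXiv:1712.06695.
- A. Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- I. Evron et al. (2022). How catastrophic can catastrophic forgetting be in linear regression? arXiv:2205.09588.
- G. Karpel et al. (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
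- K. Khamaru et al. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- M. Krein (1947). The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Mat. Sbornik* 20.
- T. L. Lai, C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- W. Lee (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
- L. Lin et al. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- L. Peng et al. (2026). Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.
- M. H. Pesaran, R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *J. Econometrics* 68.
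- J. Potter, R. Stern (1963). Statistical filtering of space navigation measurements. *AIAA Guidance and Control Conference*.
- P. Swamy (1970). Efficient inference in a random coefficient regression model. *Econometrica* 38.
- X. Zhao et al. (2024). A statistical theory of regularization-based continual learning. arXiv:2406.06213.
- F. Zhu, Y. Liu, W. Liu, Z. Zhang (2025). Global convergence of continual learning on non-IID data. arXiv:2503.18511.

## Appendix A. Auxiliary Lemmas

Throughout, write

$$
\bar s=\frac{\Lambda+\lambda}2,\quad g=\frac{\Lambda-\lambda}2,\quad L=\log(1+\chi),\quad \varphi(s)=(\Lambda-s)(s-\lambda)=g^2-(s-\bar s)^2 .
$$

Then $\mathcal E^2=d\sigma^2gL/(2\lambda\Lambda)$. Inside a task, we drop the index $t$ and write $\theta=w_t^*$. We use the strong law for martingale differences that are bounded in $L^2$.

**Lemma 1 (Averaging).** *In (2), put $e_t=w_t-w^*$ and $b_t=\mathbb E[u_t\mid\mathcal G_{t-1}]-w^*$. Suppose that, for constants $q\in(0,1]$ and $C$ and a bounded deterministic sequence $B_t$,*

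$$
\|b_t\|^2\le(1-q)\|e_{t-1}\|^2+qB_t^2,\qquad \mathbb E[\|u_t-w^*\|^2\mid\mathcal G_{t-1}]\le C(1+\|e_{t-1}\|^2).
$$

*Then $\limsup\|e_t\|\le\limsup B_t$ almost surely.*

*Proof.* Let $\xi_t=u_t-w^*-b_t$. Orthogonality and convexity give

$$
\mathbb E\|e_t\|^2\le(1-q/t+C/t^2)\,\mathbb E\|e_{t-1}\|^2+qB_t^2/t+C/t^2 .
$$

So $\max(\mathbb E\|e_t\|^2,\sup_jB_j^2,1)$ grows by at most a factor $1+2C/t^2$ at step $t$, and is bounded. Hence $\xi_t$ is bounded in $L^2$, and its running average $\bar\xi_t$ tends to zero almost surely.

Fix $B>\limsup B_t$ and put $\nu=\sqrt{1-q}$. The function $r\mapsto\sqrt{(1-q)r^2+qB^2}$ is nondecreasing, is $\nu$-Lipschitz and fixes $B$. Thus $\|b_t\|\le B+\nu(\|e_{t-1}\|-B)_+$ for large $t$. Since $e_t-\bar\xi_t$ is the running average of the $b_t$, the quantity $D_t=(\|e_t-\bar\xi_t\|-B)_+$ satisfies

$$
D_t\le\big(1-(1-\nu)/t\big)D_{t-1}+\|\bar\xi_{t-1}\|/t .
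$$

Therefore $D_t\to0$. ∎

The next lemma adds excitation while hiding a given vector $\delta$. The matrix it constructs is an extremal extension in the sense of Krein (1947).

**Lemma 2 (Filling).** *Let $0\le S\le sI$ and $\delta\in\mathbb R^d$. There are $d$ features orthogonal to $\delta$ whose addition changes the Gram matrix $S$ to a matrix $S'=sI-\omega\omega^\top$, with*

$$
\delta^\top\varphi(S')\delta=\delta^\top\varphi(S)\delta .
$$

*If $s=\Lambda$ and $\delta^\top\varphi(S)\delta\ge0$, then $\lambda I\le S'\le\Lambda I$.*

*Proof.* Put $T=sI-S$ and $\omega=T\delta/\sqrt{\delta^\top T\delta}$, with $\omega=0$ if $T\delta=0$. Then $S'-S=T-\omega\omega^\top$ is positive semidefinite by Cauchy–Schwarz, and it annihilates $\delta$. Use the columns of its square root as features.

The quantity $\delta^\top\varphi(S)\delta$ depends on $S$ only through $S\delta$, so it is unchanged. For $s=\Lambda$ it equals $(\Lambda-\lambda)\delta^\top T\delta-\|T\delta\|^2$. If this is nonnegative, then $\|\omega\|^2\le\Lambda-\lambda$. ∎

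**Lemma 3 (Coupling).** *For $n\ge1$, two $\mathcal N(0,I_n)$ vectors can be coupled so that their squared distance is almost surely at least $4(n-2/3)$.*

*Proof.* Let $F$ be the distribution function of the norm of such a vector, and $\Phi$ the standard normal distribution function. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski convex combinations of convex sets. Applied to centered balls, it shows that $\Phi^{-1}\circ F$ is concave. Hence $\psi=F^{-1}\circ\Phi$ is convex.

Take $Z\sim\mathcal N(0,1)$ and an independent uniform unit vector $U$. Both $\psi(Z)U$ and $-\psi(-Z)U$ are $\mathcal N(0,I_n)$. Their distance is $\psi(Z)+\psi(-Z)\ge2\psi(0)$.

Finally, $\psi(0)^2/2$ is the median of a gamma variable of shape $n/2$. This median exceeds $n/2-1/3$ (Chen and Rubin, 1986). ∎

## Appendix B. Proof of Theorem 1

Condition on $\mathcal G_{t-1}$, and write $v=w_{t-1}$ and $e=v-w^*$. Let $m_0$ be a constant, and let $k_i$ be predictable vectors with $\sum_i\|k_i\|^2\le J$. Martingale orthogonality shows that $N=m_0(v-\theta)+\sum_ik_iz_i$ satisfies

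$$
\mathbb EN=m_0e,\qquad \mathbb E\|N\|^2\le m_0^2(\|e\|^2+\tau^2)+\sigma^2J.\tag{3}
$$

**Algorithm A.** Take $m_0=c$, $k_i=x_i$ and $J=d\Lambda$. Then

$$
u-\theta=\gamma(c+H)^{-1}N+(1-\gamma)(v-\theta).
$$

Together with (3), this gives the second condition of Lemma 1.

Put $W=(c+H)^{-1}H$, whose eigenvalues lie in $[\alpha,\beta]$. Since $\mathbb E(v-\theta)=\mathbb EN/c$ and $c(c+H)^{-1}=I-W$, we have

$$
\mathbb E(u-\theta)=\mathbb E[(I-\gamma W)N]/c,\qquad \|I-\gamma W\|\le\frac{\beta-\alpha}{\beta+\alpha}.
$$

Using (3) and $d\sigma^2=c\tau^2$,

$$
\|\mathbb Eu-w^*\|^2\le\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2\Big(\|e\|^2+\tau^2\,\frac{c+\Lambda}c\Big).
$$

Lemma 1 applies with $q=4\alpha\beta/(\alpha+\beta)^2$ and

$$
B^2=\frac{(\beta-\alpha)^2}{4\alpha\beta}\,\tau^2\,\frac{c+\Lambda}c=\frac{d\sigma^2g^2}{\lambda\Lambda(c+\lambda)}=\frac{\chi}{L}\,\mathcal E^2 .
$$

**Algorithm B.** Put $r_i=(1+\|M_{i-1}^{-\top}x_i\|^2)^{1/2}$. Then

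$$
M_{i-1}^\top k_i=\frac{x_i}{1+r_i},\qquad \|k_i\|^2=\frac{r_i-1}{r_i+1}.
$$

It follows that $M_i^\top M_i=M_{i-1}^\top M_{i-1}+x_ix_i^\top$. In particular, every $M_i$ is invertible and $M_n^\top M_n=c'+H$.

The determinant of $M_i^\top M_i$ grows by the factor $r_i^2$ at step $i$. Also $\|k_i\|^2=\tanh(\frac12\log r_i)\le\frac14\log r_i^2$. Therefore

$$
\sum_i\|k_i\|^2\le J:=\frac d4\log(1+\Lambda/c').
$$

Set $m_0=\sqrt{c'}-\mu$ and $m_1=\sqrt{c'+\lambda}-\mu$. Every singular value of $M_n-\mu$ is at least $m_1$. Since $M_n-\mu=m_0I+\sum_ik_ix_i^\top$, we have $(M_n-\mu)(u-\theta)=N$. By (3),

$$
\mathbb E\|u-\theta\|^2\le\frac{m_0^2(\|e\|^2+\tau^2)+\sigma^2J}{m_1^2}.
$$

Both conditions of Lemma 1 follow, with $q=1-m_0^2/m_1^2$ and $B^2=(m_0^2\tau^2+\sigma^2J)/(m_1^2-m_0^2)$.

To bound $B$, note that $\alpha\le1$ gives

$$
m_1^2-m_0^2=\lambda-2\lambda\sqrt\varepsilon\,(\sqrt{\varepsilon+\alpha}-\sqrt\varepsilon)\ge\lambda(\sqrt{1+\varepsilon}-\sqrt\varepsilon)^2 .
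$$

We also have

$$
m_0^2\tau^2=\frac{\varepsilon c\,d\sigma^2}{c+\lambda}\le\varepsilon d\sigma^2,\qquad 1+\frac\Lambda{c'}\le(1+\chi)\Big(1+\frac1\varepsilon\Big),\qquad \frac1\lambda\le\Big(1+\frac1\chi\Big)\Big(\frac1\lambda-\frac1\Lambda\Big).
$$

Substituting these four inequalities gives the stated bound.

**Uniform constants.** The squared factor for Algorithm A increases with $\chi$ and is below $3.99$ at $\chi=9.3$. For $\varepsilon=1/48$, the squared factor for Algorithm B is

$$
\frac43\Big(1+\frac1\chi\Big)\Big(1+\frac{\log49+1/12}{L}\Big).
$$

It decreases with $\chi$ and is below $3.995$ at $\chi=9.3$. Thus $\mathcal E^*\le2\mathcal E$. For the limits, use Algorithm A as $\chi\to0$, and Algorithm B with $\varepsilon=1/L$ as $\chi\to\infty$. ∎

## Appendix C. Proof of Theorem 2

We construct one task under two hypotheses, labeled $+$ and $-$, and repeat it independently. Choosing features on which two hypotheses make the same prediction is in the spirit of the counterexample of Lai and Wei (1982). The additional ingredient here is the quantity $\delta^\top\varphi(S)\delta$, which we increase along every sample path.

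Fix $c=c_0<c_1<\dots<c_K$, and set

$$
s_k=\bar s-\frac{g^2}{c_k+\bar s}.
$$

These levels increase with $k$ and lie in $[\lambda,\bar s]$.

The *history* consists of the samples and of auxiliary signals described below. Features are functions of the history. We maintain the following invariant after stage $k$:

> The history has the same law under both hypotheses. Given the history, $\theta\sim\mathcal N(\mu^\pm,\sigma^2(c_k+S)^{-1})$ under hypothesis $\pm$, where $S$ is the current Gram matrix.

Initially $S=0$ and $\mu^\pm=\pm b\,\mathbf e_1$, so the prior covariance is $(\tau^2/d)I$. Write $\delta=\mu^+-\mu^-$. Stage $k$ has two steps.

**Step 1: observe.** Apply Lemma 2 with $s=s_k$, and observe the resulting features with independent $\mathcal N(0,\sigma^2)$ noise. The features are orthogonal to $\delta$, and the two posterior covariances agree. The outputs therefore have the same conditional law under both hypotheses.

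Gaussian conditioning adds the same vector to $\mu^+$ and $\mu^-$, and changes the covariance to $\sigma^2(c_{k-1}+S)^{-1}$ with the new $S$. Thus $\delta$ and $\delta^\top\varphi(S)\delta$ are unchanged, and now $S=s_kI-\omega\omega^\top$.

**Step 2: separate the means.** Choose measurably a subspace $V\perp\{\delta,\omega\}$ of dimension $d-2$. On $V$, the matrix $S$ acts as $s_kI$. Hence

$$
\Gamma=\sigma^2\big[(c_{k-1}+S)^{-1}-(c_k+S)^{-1}\big]
$$

acts on $V$ as $v_kI$, where

$$
v_k=\frac{\sigma^2(c_k-c_{k-1})}{(c_{k-1}+s_k)(c_k+s_k)} .
$$

Couple two $\mathcal N(0,\Gamma)$ vectors $\xi^+,\xi^-$ by making their components in $V^\perp$ equal and applying Lemma 3 in $V$. Then $\zeta=\xi^+-\xi^-$ lies in $V$, and $\|\zeta\|^2\ge4(d-8/3)v_k$.

The signal is the pair $(\xi^+,\xi^-)$. Under hypothesis $\pm$, specify its joint law with $\theta$, given the history, by

$$
\theta=\mu^\pm+\xi^\pm+\theta',\qquad \theta'\sim\mathcal N(0,\sigma^2(c_k+S)^{-1})\ \text{ independent of the signal}.
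$$

This gives $\theta$ its current conditional law. The environment can therefore draw the signal from the resulting conditional distribution given $\theta$ and the history, using fresh randomness. Later noise remains independent of the past, so Assumption 2 holds.

Given the history, the signal has the same law under both hypotheses. Replacing $\mu^\pm$ by $\mu^\pm+\xi^\pm$ restores the invariant. Since $\varphi(S)\zeta=\varphi(s_k)\zeta$ and $\zeta\perp\delta$, this step increases $\delta^\top\varphi(S)\delta$ by

$$
\varphi(s_k)\|\zeta\|^2\ge4(d-8/3)\,\varphi(s_k)v_k .
$$

**Completion.** The initial value of $\delta^\top\varphi(S)\delta$ is $-4\lambda\Lambda b^2$. Its value after stage $K$ is therefore almost surely nonnegative if

$$
\lambda\Lambda b^2\le(d-8/3)\sum_{k=1}^K\varphi(s_k)v_k .\tag{4}
$$

In that case, perform Step 1 once more with $s=\Lambda$. Lemma 2 gives Assumption 3, and the two data laws still agree.

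It remains to choose the $c_k$. Direct substitution gives

$$
\frac{\varphi(s_k)}{(c_k+s_k)^2}=\frac{g^2}{(c_k+\lambda)(c_k+\Lambda)},
\qquad\text{so}\qquad
\varphi(s_k)v_k\ge\frac{\sigma^2g^2(c_k-c_{k-1})}{(c_k+\lambda)(c_k+\Lambda)} .
$$

As the partition becomes fine and $c_K\to\infty$, the sum of these lower bounds tends to

$$
\sigma^2g^2\int_c^\infty\frac{dr}{(r+\lambda)(r+\Lambda)}=\frac{\sigma^2gL}2=\frac{\lambda\Lambda\,\mathcal E^2}{d}.
$$

Thus (4) can be met whenever $b^2<(1-\frac8{3d})\mathcal E^2$. ∎

## Appendix D. Proof of Theorem 3

Put $p=d-1\ge d/2$. We construct a task with $\theta=(b,a)$, where $a\in\mathbb R^p$ has mean zero. Its initial samples will have three properties:

1. Given earlier outputs, each output has mean zero and variance at most $\sigma^2$.
2. Each feature is a function of earlier outputs, and the outputs together determine $a$.
3. The Gram matrix satisfies $S\le\bar sI$ and $\theta^\top\varphi(S)\theta\ge0$.

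We then finish the task by Lemma 2 with $s=\Lambda$ and $\delta=\theta$, using zero noise. These final outputs are all zero, and Assumption 3 holds. By properties 1 and 2, the same data law also comes from an admissible task with $\theta=0$ and $z_i=y_i$. It remains to achieve $b\ge\mathcal E/15$.

**Case 1: $\chi<121^3$.** Let $a$ have independent uniform entries $\pm h$, where $h^2=\min(\tau^2/p,\ \sigma^2/\bar s)$. Observe the features $\sqrt{\bar s}\,\mathbf e_j$ for $j=2,\dots,d$ without noise. Then

$$
\theta^\top\varphi(S)\theta=-\lambda\Lambda b^2+g^2ph^2 .
$$

All three properties hold with $b^2=g^2ph^2/(\lambda\Lambda)$. Moreover,

$$
ph^2\ge\frac{d\sigma^2}{\max(c,\lambda+\Lambda)}\ge\frac{d\sigma^2}{(c+\lambda)(2+\chi)} .
$$

Since $L\le\chi$ and $L<15$,

$$
b^2\ge\frac{\chi\,\mathcal E^2}{(2+\chi)L}\ge\frac{\mathcal E^2}{2+L}\ge\frac{\mathcal E^2}{17}.
$$

**Case 2: $\chi\ge121^3$.** Let $K=\lfloor\log_{121}\chi\rfloor\ge3$, and set

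$$
h_k=\frac{2\sigma\,11^{K-k}}{\sqrt\Lambda},\qquad r_k=\frac\sigma{2h_k},\qquad b^2=\frac{pK\sigma^2}{64\lambda}.
$$

The coordinates $j=2,\dots,d$ are treated independently and in turn. For one coordinate, let $a_j=\sum_{k=1}^Kh_k\eta_k$ with independent uniform signs $\eta_k$. Put

$$
A_k=\sum_{l\le k}h_l\eta_l,\qquad R_k=a_j-A_k .
$$

Then $|R_k|\le h_k/10$ and $|a_j|\le1.1h_1$. Since $121^K\le\chi\le\Lambda/(c+\lambda)$,

$$
p(1.1h_1)^2=0.04\cdot121^K\,\frac{p\sigma^2}\Lambda\le\frac{0.04\,p\sigma^2}{c+\lambda}\le\min(\tau^2,b^2).\tag{5}
$$

This verifies Assumption 1.

For $k<K$, draw a sign $\epsilon_k$ with conditional mean $2R_k/h_k$ given $a$ and the past. Put $\epsilon_K=0$. Define

$$
o_k=A_k+h_k\epsilon_k/2,\qquad m_{k-1}=\mathbb E[a_j\mid o_1,\dots,o_{k-1}],
$$

and use the sample

$$
x=r_k\big(\mathbf e_j-m_{k-1}\mathbf e_1/b\big),\qquad y=r_k(o_k-m_{k-1}).
$$

The noise is $r_k(o_k-a_j)$. It has conditional mean zero and conditional variance at most $\sigma^2/16$.

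The difference $o_k-A_{k-1}=h_k(\eta_k+\epsilon_k/2)$ determines both $\eta_k$ and $\epsilon_k$, which gives property 2. Given earlier outputs, $y$ has mean zero and variance at most $r_k^2(3h_k/2)^2\le\sigma^2$, which gives property 1.

For property 3, the posterior weights of $(\eta_k,\dots,\eta_K)$ given $o_1,\dots,o_{k-1}$ are proportional to

$$
\prod_{l<k}(1+2\epsilon_lR_l/h_l).
$$

Each factor is at least $4/5$, and flipping $\eta_k$ changes the $l$-th factor by $4h_k/h_l$. The logarithm of the product therefore changes by at most $\sum_{l<k}5h_k/h_l\le1/2$. Hence the posterior mean of $\eta_k$ has absolute value at most $\tanh(1/4)\le1/4$, and

$$
|a_j-m_{k-1}|\ge h_k\Big(1-\frac14-\frac2{10}\Big)\ge\frac{h_k}2 .
$$

Summing $(x^\top\theta)^2=r_k^2(a_j-m_{k-1})^2$ over all samples gives $\theta^\top S\theta\ge pK\sigma^2/16$.

By (5), the vector of the $p$ posterior means at each level $k$ has norm at most $b$. The samples at level $k$ thus contribute at most $2r_k^2I$ to $S$, so

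$$
S\le2\sum_kr_k^2\,I\le\frac{2.02\,\Lambda}{16}\,I\le\bar sI .
$$

On $[0,\bar s]$ we have $\varphi(s)\ge\bar ss-\lambda\Lambda$. Since $\|\theta\|^2\le2b^2$ by (5),

$$
\theta^\top\varphi(S)\theta\ge\frac\Lambda2\cdot\frac{pK\sigma^2}{16}-2\lambda\Lambda b^2=0 .
$$

This proves property 3. Finally, $L\le4.8(K+1)\le6.4K$ and $\mathcal E^2\le d\sigma^2L/(4\lambda)$. Therefore $b^2\ge\mathcal E^2/205$. ∎

## Appendix E. Proof of Theorem 4

Put $\rho=g/\bar s$, so that $\mathcal E_0=\tau\rho/\sqrt{1-\rho^2}=\tau g/\sqrt{\lambda\Lambda}$.

**Upper bound for pooling.** With $e_m=w_m-w^*$, the normal equations give

$$
e_m=\frac1m\sum_{t\le m}\Big(I-\frac{H_t}{\bar s}\Big)(e_m-\Delta_t)+\frac1m\sum_{t\le m}\Delta_t+\frac{e_0-e_m+\sum_{t\le m}\sum_ix_{t,i}z_{t,i}}{m\bar s}.
$$

Since $\|I-H_t/\bar s\|\le\rho$, the martingale strong law yields

$$
(1-o(1))\|e_m\|\le\frac\rho m\sum_{t\le m}\|e_m-\Delta_t\|+o(1).
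$$

The strong law also gives, almost surely for all rational vectors $v$,

$$
\limsup_m\frac1m\sum_{t\le m}\|v-\Delta_t\|\le\sqrt{\|v\|^2+\tau^2}.
$$

Taking $v=0$ shows that $e_m$ is bounded, because $\rho<1$. The averages are $1$-Lipschitz in $v$, so every limit point $e$ satisfies $\|e\|\le\rho\sqrt{\|e\|^2+\tau^2}$. Equivalently, $\|e\|\le\mathcal E_0$.

**Attainment.** Use the drifting stream from Case 1 of Appendix D, with $h^2=\tau^2/p$. It is noiseless, so it is admissible for every $\sigma$, and $b=\mathcal E_0$. Each task has $\sum_ix_iy_i=\bar s\,(0,a)$, which has mean zero. Thus $w_m\to0$ and the error tends to $\mathcal E_0$.

**Lower bound for all learners.** Put

$$
r=\sqrt{\bar s},\qquad \sin\vartheta=\rho,\qquad \nu=1-\frac{4r\tau}{3\sigma}\in(0,1),\qquad b=\nu\tau\tan\vartheta=\nu\mathcal E_0 .
$$

Under hypothesis $\pm$, let $\theta=\pm b\,\mathbf e_1+\tau\eta\,\mathbf e_2$, where $\eta$ is a uniform sign. Draw signs $(\epsilon,v)$ with probabilities

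$$
\mathbb P_\pm(\epsilon,v\mid\eta)=\tfrac14\big(1\pm\nu\eta v+(1-\nu)\eta\epsilon\big).
$$

The first sample is $x_1=r\mathbf e_2$ with $y_1=\sigma\epsilon(3+v)/4$. It satisfies $|y_1|\le\sigma$ and

$$
\mathbb E[y_1\mid\theta]=\tfrac34(1-\nu)\sigma\eta=x_1^\top\theta .
$$

The output $y_1$ determines $(\epsilon,v)$, which is uniform under both hypotheses. Also $\mathbb E_\pm[\eta\mid y_1]=\pm\nu v+(1-\nu)\epsilon$.

Next take $x_2=r(\cos\vartheta\,\mathbf e_1-v\sin\vartheta\,\mathbf e_2)$. Let $y_2\in\{-\sigma,\sigma\}$ have conditional mean $x_2^\top\theta$, which is possible because $|x_2^\top\theta|\le2r\tau\le\sigma$. By the choice of $b$,

$$
\mathbb E_\pm[y_2\mid y_1]=-r\tau(1-\nu)\,v\epsilon\sin\vartheta
$$

under both hypotheses. Since $y_2$ takes only two values, its conditional laws agree.

Finish with the features $r\mathbf e_j$ for $j\ge3$ and zero outputs. The eigenvalues of the Gram matrix are $\bar s(1\pm\rho)$, which equal $\Lambda$ and $\lambda$, and $\bar s$ for the remaining coordinates. Both streams are admissible and have the same data law. Hence $\mathcal E^*\ge\nu\mathcal E_0$, and $r\le\sqrt\Lambda$ gives the claim. ∎

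## Appendix F. Proof of Theorem 5

Let $\mathcal E_t$ and $\chi_t$ be computed from $(\lambda_t,\Lambda_t)$. Put $\lambda_0=\inf_t\lambda_t$ and $\alpha_0=\lambda_0/(c+\lambda_0)$. Then

$$
\alpha_0(\Lambda_t/\lambda_t-1)\le\chi_t\le\Lambda_t/\lambda_t-1 .
$$

By concavity of the logarithm, $\alpha_0\log(\Lambda_t/\lambda_t)\le\log(1+\chi_t)\le\log(\Lambda_t/\lambda_t)$. The stated condition is therefore equivalent to $\liminf\mathcal E_t=0$.

**Sufficiency.** Use only a subsequence of tasks along which $\mathcal E_t\to0$, indexing (2) along that subsequence. Apply Algorithm A when $\chi_t\le9.3$, and Algorithm B with $\varepsilon=1/48$ otherwise. The constants in Appendix B are uniform over these tasks:

- For Algorithm A, $q\ge\alpha_0$, $\gamma\le1/\alpha_0$ and $\Lambda_t/(c+\lambda_t)^2\le10.3/c$.
- For Algorithm B, $m_0^2\le\varepsilon c$, $m_1^2-m_0^2\ge3\lambda_0/4$, and $\mathbb E\|u-\theta\|^2\le\|e\|^2+4\mathcal E_t^2$.

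Thus Lemma 1 applies with a fixed $q_0>0$ and $B_t=2\mathcal E_t/\sqrt{q_0}\to0$.

**Necessity.** If $\liminf\mathcal E_t>0$, then $b_*=\inf_t\mathcal E_t/15>0$. For each $t$, Theorem 3 gives two tasks with the same data law and centers $0$ and $b_t\mathbf e_1$, where $b_t\ge b_*$.

Multiply their parameters, noises and outputs by $b_*/b_t\le1$, keeping the features. This preserves all the assumptions and the equality of the data laws. Drawing the tasks independently gives two streams with the same data law and centers $0$ and $b_*\mathbf e_1$. No learner can converge on both. ∎
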